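# How Long to Hold Parameter Noise: A Cube-Root Law for Estimating Gradients of Linear Policies with an Inexact Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter step-based exploration (PSBE) redraws the policy perturbation at every step. Its analysis bounds the error of the actor's gradient by an exploration variance plus the critic's mean-square error $\Xi$. We determine how far this can be improved when both the exploration and the estimator may be redesigned. We consider linear policies with $m$ actions and $d$ parameters, bounded temporal-difference errors, and MDPs that are log-Lipschitz and smooth in the action but arbitrary in the state. Let $\mathcal E$ bound the expected total squared action perturbation. Put $\tau=m^2/\mathcal E$ and $\chi=\Xi/\tau$, and assume $\tau\le\Xi\le1/4$ in normalized units. Suppose that the horizon and $d/m$ are at least $\sqrt\chi$, and that the budget is spread over enough episodes. Then the minimax mean-square error over all adaptive exploration schemes is of order $\Xi^{1/3}\tau^{2/3}$. Isotropic Gaussian parameter noise held for $\ell\le\sqrt\chi$ steps has minimax error of order $\tau(\ell+\sqrt{\chi/\ell})$, so it attains the optimum at $\ell\asymp\chi^{1/3}$. Step-based noise, episode-based noise, and state-independent action noise with any temporal correlation all incur at least order $\sqrt{\Xi\tau}$, whatever estimator is used.

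## 1 Introduction

A deterministic controller must be perturbed in order to be improved, and one has to decide how long each perturbation lasts. **Episode-based exploration** keeps one parameter perturbation for a whole rollout (Sehnke et al., 2010). **Step-based exploration** replaces it at every decision. The PSBE paper (Anonymous, 2027) adopts the second option because it fits a temporal-difference (TD) critic. For a batch of $M$ transitions at noise scale $\sigma$, its analysis charges the actor a variance $O(d/(\sigma^2M))$ and a squared bias $O(\Xi)$. We ask how much of this error is unavoidable, and how much comes from resampling at every step.

Intermediate schedules are used in practice. Van Hoof et al. (2017) interpolate between the two extremes. Raffin et al. (2021) and Lei et al. (2025) keep a perturbation for several steps, and Eberhard et al. (2023) study temporally correlated action noise. The exploration scheme that we prove optimal comes from this line of work.

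Existing theory addresses different questions. Vemula et al. (2019) and Montenegro et al. (2024) compare action-space and parameter-space methods that use no critic. Huang & Jiang (2020) and Kallus & Uehara (2020) give efficiency bounds for a fixed data-collection policy. The recent lower bounds of Paczolay et al. (2026) and Cesani et al. (2026) concern the optimization of stochastic policies. The closest design problem is the choice of period in switchback experiments (Bojinov et al., 2023; Hu & Wager, 2022), and Johari et al. (2025) study the corresponding per-step design. Those works estimate a scalar effect under assumptions on carryover or mixing. Here the only control on delayed effects, apart from discounting, is the critic's error, and the perturbation must be shared among many parameter directions.

**Contributions.** Our results concern the gradient of a linear policy at one parameter value, under the assumptions of Section 3. Write $H=1/(1-\gamma)$ and $D=d/m$.

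- **A limit for all exploration schemes.** Every adaptive scheme and estimator has worst-case error $\Omega(\tau\min\{D,H,\chi^{1/3}\})$.
- **Held parameter noise attains the limit.** For noise held $\ell$ steps, we give an estimator with error $O(\tau(\min\{\ell,D\}+\sqrt{\chi/\ell}))$, plus a remainder that vanishes with $\sigma$ uniformly in $d$. For small $\sigma$ and a suitable $\ell$, this matches the limit whenever $H\ge\min\{D,\chi^{1/3}\}$.
- **Both standard schedules are suboptimal.** If $D,H\ge\sqrt\chi$ and $\sigma$ is small, step-based and episode-based exploration each lose a factor $\Omega(\chi^{1/6})$. So does every state-independent action noise process.

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space is standard Borel, actions lie in $\mathbb R^m$, and $\gamma\in[1/2,1)$. The policy is
$$\mu_\theta(s)=\Phi(s)^\top\theta,$$
where the known matrix $\Phi(s)\in\mathbb R^{d\times m}$ has orthonormal columns. A gain matrix applied to a unit feature vector is an example. We write $\Phi_t=\Phi(s_t)$.

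Fix $\theta$. Let $J_D$, $V$, $Q$ and $d^\mu$ be the return, value function, action-value function and discounted visitation distribution of $\mu_\theta$. The quantity to estimate is the deterministic policy gradient (Silver et al., 2014),
$$g=(1-\gamma)\nabla J_D(\theta)=\mathbb E_{s\sim d^\mu}\big[\Phi(s)\nabla_aQ(s,\mu_\theta(s))\big].\tag{1}$$

The learner is given a critic $\hat V$ and runs $n$ episodes. Each episode has an independent length $T$ with $\mathbb P(T>t)=\gamma^t$, and reveals $(s_t,a_t,r_t,s_{t+1})$ for $t<T$. This is the restart chain used by PSBE, with the restarts and the last successor state made visible. The TD error is $\delta_t=r_t+\gamma\hat V(s_{t+1})-\hat V(s_t)$.

### 2.2 Problem Formulation and Core Idea

An *exploration scheme* chooses each deviation $v_t=a_t-\mu_\theta(s_t)$ by any randomized rule based on all earlier observations and the current state. On every instance it must satisfy
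$$\mathbb E\sum_{\text{episodes}}\ \sum_{t<T}\|v_t\|^2\le\mathcal E .$$
Define
$$\sigma^2=\frac{\mathcal E}{nHm},\qquad \tau=\frac{m^2}{\mathcal E}=\frac{m}{nH\sigma^2},\qquad \chi=\frac\Xi\tau .$$
With $M=nH$, the two error terms in the PSBE analysis are $D\tau$ and $\Xi$.

The *risk* of a scheme is $\inf_{\hat g}\sup\mathbb E\|\hat g-g\|^2$. The infimum is over all estimators, including those that refit the critic. The supremum is over the instances allowed in Section 3. Let $\mathcal R_*$ be the infimum of the risk over all schemes.

For $\ell\in\mathbb N\cup\{\infty\}$, divide each episode into consecutive blocks $b=0,1,\dots$ of length $\ell$.

- An **$\ell$-holding scheme** plays $\mu_{\theta+w_b}$ throughout block $b$. The vector $w_b$ is chosen by any rule at the start of the block.
- The **Gaussian $\ell$-holding scheme** takes $w_b=\sigma u_b$ with independent $u_b\sim\mathcal N(0,I_d)$. It spends exactly $\mathcal E$, and we denote its risk by $\mathcal R_\ell$. PSBE is $\ell=1$, and episode-based exploration is $\ell=\infty$.
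- A **state-independent action scheme** draws the whole sequence $(v_t)$ before each episode. White, Ornstein–Uhlenbeck and pink noise are examples.

**Key idea.** A long eligibility trace reduces critic bias but accumulates exploration noise. The bias in a parameter direction depends on how often that direction is used, so only frequently used directions need long traces. Holding the perturbation means that those directions receive new noise only once in $\ell$ steps. In exchange, one block can involve up to $m\ell$ directions. Balancing these two effects gives the cube root.

### 2.3 The gradient estimator

Algorithm 1 modifies generalized advantage estimation (Schulman et al., 2015) in two ways. It discards the components of $u_b$ that have not affected any action, and it uses a matrix as the trace parameter. We take $n$ even and $\ell$ finite, and write $t_b=(b+1)\ell$ for the first time after block $b$.

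> **Algorithm 1: Held parameter noise with projected traces**
>
> 1. Run the Gaussian $\ell$-holding scheme for $n$ episodes.
> 2. Let $\hat\Sigma$ be the average of $\Phi_{T-1}\Phi_{T-1}^\top$ over the first $n/2$ episodes. Set $\rho=\sqrt{\chi\ell}$ and $\Lambda=\rho\hat\Sigma(I+\rho\hat\Sigma)^{-1}$.
> 3. In each remaining episode, let $\Pi_{t,b}$ be the orthogonal projection onto the span of the columns of those $\Phi_j$ with $j\le t$ and $j$ in block $b$. Compute
> $$A_{t,b}=\Lambda^{(t+1-t_b)_+}\Pi_{t,b},\qquad G=\frac1\sigma\sum_{t<T}\delta_t\sum_bA_{t,b}u_b .$$
> 4. Return $\hat g$, the average of $G/H$ over these episodes.

## 3 Fundamental Assumptions

We use the smooth regime of the PSBE paper. The units of action and reward are chosen so that the log-Lipschitz constant and the bound on the TD error both equal one. Fix $L\ge4$.

**Assumption 1 (Smooth MDP).** For each $s$, the transition law has a positive density $P(s'|s,a)$ with respect to a measure that may depend on $s$ but not on $a$. The map $a\mapsto\log P(s'|s,a)$ is $1$-Lipschitz and has an $L$-Lipschitz gradient. Rewards lie in $[0,L]$, and both $r(s,\cdot)$ and its gradient are $L$-Lipschitz.

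**Assumption 2 (Critic).** The critic is bounded, $|\delta_t|\le1$ on every possible transition, and $e=\hat V-V$ satisfies $\mathbb E_{d^\mu}[e^2]\le\Xi$.

We measure the critic's error under $\mu_\theta$, rather than under an explored policy, so that all schemes face the same instances. As in the PSBE paper, no continuity in the state is assumed. Throughout,
$$\tau\le\Xi\le1/4 .$$

## 4 Main Theory

All statements are under the assumptions of Section 3. The constant $c=10^{-7}$ is not optimized.

### 4.1 A lower bound for every exploration scheme

**Theorem 1.** *For every $n$,*
$$\mathcal R_*\ge c\,\tau\min\{D,\ H,\ \chi^{1/3}\}.$$

The proof is in Appendix A.

### 4.2 Analysis of held parameter noise

**Theorem 2.** *If $\sigma\le1$, then for every finite $\ell$, Algorithm 1 satisfies*
$$\mathbb E\|\hat g-g\|^2\le24\,\tau\Big(\min\{\ell,D\}+\sqrt{\chi/\ell}\Big)+C\big(\sigma^2+\Xi\sqrt\sigma\big),$$
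*where $C$ depends only on $\gamma$, $m$ and $L$.*

The proof is in Appendix B. At a fixed budget, the remainder tends to zero as $n$ grows.

### 4.3 The optimal holding time

The next theorem applies to every estimator and every $n$. It is proved in Appendix A.

**Theorem 3.**

*(i) Holding too briefly. If $\ell\le H$ and $D\ge\chi^{1/3}$, then $\mathcal R_\ell\ge c\,\tau\min\{H,\sqrt{\chi/\ell}\}$.*

*(ii) Holding too long. With $\bar\ell=\min\{\ell,H\}$, every $\ell$-holding scheme has risk at least*
$$c\,\tau\min\big\{D,\ \bar\ell,\ (\chi\bar\ell)^{1/3},\ \tau^{-1/2}\big\}.$$

*(iii) Ignoring the state. Every state-independent action scheme has risk at least $c\,\tau\min\{H,\sqrt\chi\}$.*

Below, $\asymp$ hides only universal constants.

**Corollary 4.** *Let $n$ be even and large enough that $\sigma\le1$ and the remainder in Theorem 2 is at most $\tau$.*

*(a) If $H\ge\min\{D,\chi^{1/3}\}$, then $\mathcal R_*\asymp\tau\min\{D,\chi^{1/3}\}$, and a Gaussian holding scheme attains this rate.*

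*(b) If $D,H\ge\sqrt\chi$, then*
$$\mathcal R_\ell\asymp\tau\big(\ell+\sqrt{\chi/\ell}\big)\quad(1\le\ell\le\sqrt\chi),\qquad \mathcal R_\ell\ge c\,\tau\sqrt\chi\quad(\sqrt\chi\le\ell\le\infty).$$

*Proof.* For (a), combine Theorem 1 with Theorem 2 at $\ell=\lceil\chi^{1/3}\rceil$ and at $\ell=\lceil\chi\rceil$. For (b), note that $\tau^{-1/2}\ge\sqrt\chi$. The minimum in Theorem 3(ii) therefore equals $\ell$ when $\ell\le\sqrt\chi$, and is at least $\sqrt\chi$ otherwise. Theorems 2 and 3(i) give the rest. ∎

**Remark 1.** In the regime of (b), a mean-square error $\varepsilon\ll\Xi$ costs a budget of order $m^2\Xi\,\varepsilon^{-2}$ with step-based noise and the best estimator. Holding the noise for about $\sqrt{\Xi/\varepsilon}$ steps lowers this to order $m^2\sqrt\Xi\,\varepsilon^{-3/2}$, and no scheme improves on that order.

**Remark 2 (Scope).** These results concern one gradient estimate with a given critic, not the sample complexity of a whole optimization run. The lower bounds use state spaces too rich for the batch to reveal the critic's error, so they need not apply to small tabular problems. We do not prove matching bounds on $\mathcal R_\ell$ for $\ell>\sqrt\chi$.

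## A Appendix A: Lower bounds

Constraining a nuisance function only through its error follows Balakrishnan et al. (2023). Concealing a latent state behind a random encoding is a familiar device in reinforcement learning lower bounds; see Jia et al. (2024).

### A.1 The hard instances

Choose $\alpha\in(0,1/2]$, positive integers $q$ and $k$, and $p\in\mathbb N\cup\{\infty\}$ such that
$$q\mid k,\qquad q\le D,\qquad k\le H,\qquad p\ge2k,\qquad\text{and either } p\le4k\text{ or }k\ge H/2.\tag{2}$$
Split the first $mq$ coordinates of $\mathbb R^d$ into $q$ groups of size $m$. Let $E_i\in\mathbb R^{d\times m}$ embed group $i$. The unknown parameter is $\beta\in[-m^{-1/2},m^{-1/2}]^{mq}$, padded with zeros, so that $\|E_i^\top\beta\|\le1$.

**Features.** Time is divided into cycles of length $p$. Each cycle has $k$ *write steps*, then $k$ *read steps*, and then idle steps. At write steps, an index $i_t$ runs cyclically through $1,\dots,q$. At other steps it is independent and uniform. Set $\Phi_t=\epsilon_tE_{i_t}$, where the $\epsilon_t$ are independent uniform signs.

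**Hidden variables.** Step $t$ generates
$$y_t=\langle\beta,\Phi_tv_t\rangle+\zeta_t ,$$
where the $\zeta_t$ are independent standard logistic variables with distribution function $F$. They are symmetric, with variance $\pi^2/3<4$. Within a cycle, let $\bar y$ be the average of $y$ over the write steps, and let $\bar y_i$ be its average over the $k/q$ write steps of index $i$.

**Outputs.** Step $t$ then generates a sign $x_{t+1}\in\{\pm1\}$ with conditional mean $W_t$. Outside read steps, $W_t=0$. At read steps we use one of two rules, with $\kappa=\mathbb E\cos(\alpha\zeta_0)$:
$$\text{type A:}\quad W_t=\tfrac14\sin(\alpha\bar y),$$
$$\text{type B:}\quad W_t=\tfrac14\Big[\sin\big(\alpha(y_t-\bar y_{i_t})\big)+\frac\kappa q\sum_{i=1}^q\sin(\alpha\bar y_i)\Big].$$
Type A delays the effect of an action. In type B the action has an immediate effect, but that effect cancels if the parameter has not changed since the cycle began.

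**States.** Fix a measurable $f:[0,1)\to[0,1)$. Step $t$ draws an independent uniform $\nu_t\in[0,1)$ and forms
$$o_t=F(y_t)+f(\nu_t)\pmod 1 .$$
The state $s_t$ consists of $(i_t,\epsilon_t)$ and the list $(i_j,\epsilon_j,\nu_j,o_j,x_{j+1})_{j<t}$. Given $f$, it determines all earlier $y_j$, so the process is an MDP.

**Reward and critic.** With $x_0=1$, set $r_t=(1+x_t)/\gamma$ and $\hat V(s_t)=(H+x_t)/\gamma$. Then $\delta_t=x_{t+1}$. Neither $\Phi$ nor $\hat V$ depends on $(\beta,f)$.

**Lemma 5.** *These instances satisfy Assumption 1 and $|\delta_t|=1$. The critic error is at most $k\alpha^2/4$ for type A and at most $q\alpha^2/(4k)$ for type B. Moreover $g=\omega\beta$, where $\omega\ge\alpha/(256q)$ does not depend on $(\beta,f)$.*

*Proof.* Relative to the transition law at $v_t=0$, the transition density is
$$F'\big(y_t-\langle\beta,\Phi_tv_t\rangle\big)/F'(y_t).$$
Since $(\log F')'(y)=-\tanh(y/2)$ and $\|\Phi_t^\top\beta\|\le1$, its logarithm has the required regularity. The reward lies in $[0,4]$ and does not depend on the action.

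Under $\mu_\theta$ we have $y_t=\zeta_t$, and telescoping gives
$$-e(s_t)=\sum_{t'\ge t}\gamma^{t'-t}\,\mathbb E[W_{t'}\mid s_t].$$

For type A, later cycles contribute zero by symmetry. The current cycle contributes at most $k$ terms. Let $z$ be the part of the sum defining $\bar y$ that is already determined by $s_t$. The remaining part is independent and symmetric, so each term is at most $\alpha|z|/4$ in absolute value. Since $\mathbb Ez^2\le4/k$, we get $\mathbb Ee(s_t)^2\le k\alpha^2/4$.

For type B, use $\mathbb E\sin(\alpha(\zeta_0-z))=-\kappa\sin(\alpha z)$. Averaging over $\zeta_{t'}$ and $i_{t'}$ shows that every term with $t'>t$ vanishes. Thus $e(s_t)=0$ outside read steps, and at read steps
$$e(s_t)=\frac\kappa4\Big[\sin(\alpha\bar y_{i_t})-\frac1q\sum_i\sin(\alpha\bar y_i)\Big].$$
The bracket is centered with respect to the uniform index $i_t$. Hence $\mathbb Ee(s_t)^2\le\alpha^2\mathbb E\bar y_1^2/16\le q\alpha^2/(4k)$.

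Under $\mu_{\theta+w}$ we have $y_t=\langle E_{i_t}^\top\beta,E_{i_t}^\top w\rangle+\zeta_t$ and
$$J_D(\theta+w)=\mathbb E\hat V(s_0)+\sum_t\gamma^t\,\mathbb EW_t .$$
The first sine in type B does not depend on $w$. At a read step, the gradient of $\mathbb EW_t$ at $w=0$ is therefore $\alpha\beta/(4q)$ times a scalar. This scalar is $\mathbb E\cos(\alpha\bar y)$ for type A and $\kappa\,\mathbb E\cos(\alpha\bar y_1)$ for type B. Each cosine expectation, including $\kappa$, is at least $1-2\alpha^2\ge1/2$.

Finally, the read steps have discounted weight
$$(1-\gamma)\sum_{t\text{ read}}\gamma^t=\gamma^k\,\frac{1-\gamma^k}{1-\gamma^p}\ge\frac1{16}.$$
Indeed $\gamma^k\ge\gamma^H\ge1/4$, and either alternative in (2) makes the fraction at least $1/4$. ∎

### A.2 Reduction to Fisher information

Define the *blind experiment* by replacing each $o_t$ shown to the learner with an independent uniform variable. The environment continues to use the true $y_t$. Below, $\nabla_\beta W_t$ is taken with the $\zeta_j$, features and deviations held fixed. Unlabelled sums run over all steps of all episodes.

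**Lemma 6.** *Let $\alpha^2=Kq\tau\le1/4$ for some $K>0$, and suppose the critic error is at most $\Xi$. Suppose that a scheme satisfies, in the blind experiment and for every $\beta$,*
$$\mathbb E\sum\|\nabla_\beta W_t\|^2\le\frac{\alpha^2}{8K}\,\mathbb E\sum\|v_t\|^2.\tag{3}$$
*Then its risk is at least $10^{-6}K\tau$.*

*Proof.* Let $f$ take independent uniform values on the dyadic intervals of length $2^{-J}$. Until two of the $\nu_t$ fall in the same interval, each $o_t$ is uniform and independent of $y_t$ and the past. The real experiment with this random $f$ can thus be coupled to the blind experiment so that they agree on the event of no such collision.

As $J\to\infty$, these events increase to an event of probability one. By monotone convergence, every nonnegative function $X$ of the learner's transcript satisfies
$$\mathbb E^{\rm blind}_\beta X\le\sup_f\mathbb E_{\beta,f}X .$$
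Both the budget constraint and any upper bound on the estimation error therefore pass to the blind experiment.

Now also reveal every $\zeta_t$ to the estimator. The only factors of the likelihood that depend on $\beta$ are $(1+x_{t+1}W_t)/2$. They are smooth, and positive because $|W_t|\le1/2$. Their scores are martingale differences. By (3), the trace of the Fisher information is
$$\mathcal I(\beta)=\mathbb E\sum\frac{\|\nabla_\beta W_t\|^2}{1-W_t^2}\le\frac43\cdot\frac{q\tau}{8}\,\mathcal E\le qm^2 .$$

We use the van Trees inequality (Gill & Levit, 1995). For an $N$-dimensional parameter with a smooth prior vanishing on the boundary of a box, it bounds the Bayes mean-square error below by $N^2/(\mathbb E\mathcal I+\mathcal I_0)$. Here $\mathcal I_0$ is the trace of the prior's Fisher information.

Give the $mq$ coordinates independent densities $\sqrt m\cos^2(\pi\sqrt m\,z/2)$ on $|z|\le m^{-1/2}$. Then $\mathcal I_0=\pi^2m^2q$, so every estimator of $\beta$ has Bayes error at least $q/11$. By Lemma 5, the error for $g$ is at least
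$$\frac{\omega^2q}{11}\ge\frac{K\tau}{11\cdot256^2}\ge10^{-6}K\tau.\qquad∎$$

For type A, a cycle contributes to the left side of (3) only if its write phase is completed. Its contribution is then at most
$$\frac{\alpha^2}{16k}\,\Big\|\sum_{j\text{ write}}\Phi_jv_j\Big\|^2.\tag{4}$$

### A.3 Proof of Theorem 1

Use type A with $q=k=K=\lfloor\min\{D,H,\chi^{1/3}\}\rfloor$ and $p=2k$. Then $\alpha^2\le k\alpha^2=K^3\tau\le\Xi$, so the instance is admissible.

The write steps of a cycle use distinct groups. The vectors in (4) are therefore orthogonal, however the deviations were chosen. This proves (3), and Lemma 6 applies. ∎

### A.4 Proof of Theorem 3

**(i)** If $\sqrt{\chi/\ell}<1$, use Theorem 1. Otherwise let $K$ and $\ell'$ be the largest powers of two not exceeding $\min\{H,\sqrt{\chi/\ell}\}$ and $\ell$, respectively. Use type A with
$$q=\min\{K,\ell'\},\qquad k=\max\{K,\ell'\},\qquad p=2k .$$
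Then $q^3\le K^2\ell'\le\chi$, so $q\le D$. Also $k\le H$ and $k\alpha^2=K^2\ell'\tau\le\Xi$.

Within one write phase, an index occurs at most $2\ell'/q$ times in any holding block. The perturbations of different blocks are independent and centered. Hence
$$\mathbb E\Big\|\sum_{j\text{ write}}\Phi_jv_j\Big\|^2\le\frac{2\ell'}q\,\mathbb E\sum_{j\text{ write}}\|v_j\|^2 .$$
Completion of the write phase is independent of the perturbations. Since $qk=K\ell'$, the bound (4) gives (3).

**(ii)** For $\ell=1$, use Theorem 1. Otherwise use type B with $p=\ell$, so that cycles coincide with holding blocks. Let $k$ be the largest power of two not exceeding $\min\{\ell/2,H\}$. Let $q=K$ be the largest power of two not exceeding
$$\min\big\{D,\ k,\ (\chi k)^{1/3},\ \tfrac12\tau^{-1/2}\big\}.$$
Then (2) holds, $\alpha^2=K^2\tau\le1/4$, and the critic error is at most $K^3\tau/(4k)\le\Xi$. Since $k\ge\bar\ell/4$, the number $K$ is at least one eighth of the minimum in the theorem.

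Let $w$ be the perturbation held during a cycle. Then $y_t-\bar y_{i_t}$ does not depend on $\beta$, and so
$$\|\nabla_\beta W_t\|^2\le\frac{\alpha^2}{16q^2}\sum_{i=1}^q\|E_i^\top w\|^2 .$$
There are at most $k$ read steps. Before any of them occurs, the write phase has spent $(k/q)\sum_i\|E_i^\top w\|^2$. This proves (3).

**(iii)** Use type A with $q=1$, $k=K=\lfloor\min\{H,\sqrt\chi\}\rfloor$ and $p=2k$. Then $k\alpha^2=K^2\tau\le\Xi$. The signs $\epsilon_j$ of an episode are independent of its deviations and its length. The cross terms in (4) thus have mean zero, and (3) holds.

In each case Lemma 6 completes the proof. ∎

## B Appendix B: Proof of Theorem 2

In this appendix, $C$ and $O(\cdot)$ depend only on $\gamma$, $m$ and $L$. Condition on the first $n/2$ episodes, so that $\Lambda$ is fixed and $0\preceq\Lambda\prec I$. It is convenient to continue each trajectory beyond $T$.

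Let $\mathbb E_\sigma$ refer to the explored process. Under $\mathbb E_0$, the states follow $\mu_\theta$ and the $u_b$ are independent of them. Write
$$b(j)=\lfloor j/\ell\rfloor,\qquad e_t=e(s_t),\qquad\Sigma=\mathbb E_{d^\mu}[\Phi\Phi^\top].$$

By Assumption 1, changing an action by $v$ changes the transition law by at most $\|v\|$ in total variation. Couple the two processes until their first disagreement, and use $\mathbb E_0\|\Phi_j^\top u_{b(j)}\|\le\sqrt m$. The two laws of $((u_b)_b,s_0,\dots,s_t)$ then satisfy
$$d_{TV}\le t\sigma\sqrt m .\tag{5}$$
Under $\mathbb E_0$, the state $s_{T-1}$ has law $d^\mu$. Since $\|\Phi\Phi^\top\|_F^2=m$ and $m/n=H\tau\sigma^2$, the error $\Delta=\|\hat\Sigma-\Sigma\|_F$ satisfies
$$\mathbb E\Delta\le\sqrt{2m/n}+C\sigma=O(\sigma).\tag{6}$$

### B.1 Bias

**Lemma 7.** $\ \|\mathbb E_\sigma G/H-g\|\le\sqrt{\Xi(1/\rho+\Delta)}+C\sigma$.

*Proof.* Define
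$$\psi_j=\Phi_j\nabla_a\log P(s_{j+1}|s_j,a_j),\qquad Y_t=\sum_{j\le t}\Lambda^{(t+1-t_{b(j)})_+}\psi_j .$$
The matrices $A_{t,b}$ depend only on the states, and $\Pi_{t,b(j)}\Phi_j=\Phi_j$ for $j\le t$. Gaussian integration by parts in each $u_b$, with the state path fixed, gives
$$\mathbb E_\sigma G=\sum_t\gamma^t\,\mathbb E_\sigma\big[\Phi_t\nabla_ar(s_t,a_t)+\delta_tY_t\big].$$
The bracket is bounded by $C(t+1)$ and is $C(t+1)$-Lipschitz in each action. By (5), replacing $\mathbb E_\sigma$ by $\mathbb E_0$ costs $O(\sigma)$ in total. Replacing each action by $\mu_\theta(s_j)$ then costs a further $O(\sigma)$.

After these replacements, the $\psi_j$ are martingale differences with $|\langle w,\psi_j\rangle|\le\|\Phi_j^\top w\|$ for every $w$. Write $\delta_t=\delta_t^V+\gamma e_{t+1}-e_t$, where $\delta^V_t$ is the TD error of $V$. It has mean zero given $s_0,\dots,s_t$, so
$$\mathbb E_0[\Phi_t\nabla_ar+\delta_t^VY_t]=\mathbb E_0[\Phi_t\nabla_ar+\gamma V(s_{t+1})\psi_t]=\mathbb E_0[\Phi_t\nabla_aQ].$$
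By (1), the discounted sum of these terms is $Hg$.

Since $\mathbb E_0[e_t\psi_t]=0$, summation by parts turns the remaining terms into $\sum_{t\ge1}\gamma^t\mathbb E_0[e_tU_t]$, where
$$U_t=Y_{t-1}+\psi_t-Y_t=\sum_{j:\,t_{b(j)}\le t}(I-\Lambda)\Lambda^{t-t_{b(j)}}\psi_j .$$
For a unit vector $w$, martingale orthogonality and $\gamma^t\le\gamma^j$ give
$$(1-\gamma)\sum_t\gamma^t\,\mathbb E_0\langle w,U_t\rangle^2\le\sum_{l\ge0}w^\top(I-\Lambda)\Lambda^l\,\Sigma\,\Lambda^l(I-\Lambda)w\le\frac1\rho+\Delta .$$
For the last inequality, use $\Sigma\preceq\hat\Sigma+\Delta I$, the fact that $\Lambda$ commutes with $\hat\Sigma$, and
$$\sum_{l\ge0}(I-\Lambda)^2\Lambda^{2l}\preceq I-\Lambda=(I+\rho\hat\Sigma)^{-1}.$$
The Cauchy–Schwarz inequality and Assumption 2 finish the proof. ∎

### B.2 Variance

Put $R=\min\{m\ell,d\}$ and $B=2R+\rho m/\ell$. Regard $A_t=(A_{t,b})_b$ as a vector with squared norm $\sum_b\|A_{t,b}\|_F^2$, and set $A_{-1}=0$.

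**Lemma 8.** *On every state path, and for every finitely supported real sequence $(h_t)$,*
$$\|A_t\|^2\le B,\qquad\Big\|\sum_th_t(A_t-A_{t-1})\Big\|^2\le2B\sum_th_t^2 .$$

*Proof.* Work in an eigenbasis of $\Lambda$. Its eigenvalues satisfy $\sum_i\lambda_i/(1-\lambda_i)=\rho\operatorname{tr}\hat\Sigma=\rho m$. Let $\Pi_b$ be the projection for the completed block $b$, with diagonal entries $\pi_{b,i}\in[0,1]$. These sum to at most $R$. Separating the most recent completed block from the earlier ones gives
$$\sum_{b:\,t_b\le t}\sum_i\pi_{b,i}\lambda_i^{t-t_b}\le R+\sum_i\sum_{j\ge1}\lambda_i^{j\ell}\le R+\frac{\rho m}\ell.\tag{7}$$
This bounds the contribution of the completed blocks to $\|A_t\|^2$. The current block adds at most $R$, which proves the first claim.

During block $b$, the increments of $A_{t,b}$ are mutually orthogonal projections of rank at most $m$. Over all blocks, this part of the sum has squared norm at most $m\sum_th_t^2$.

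After block $b$, the increments are $-(I-\Lambda)\Lambda^{t-t_b}\Pi_b$. By Jensen's inequality and (7), this part has squared norm
$$\sum_{b,i}\pi_{b,i}\Big(\sum_{t\ge t_b}h_t(1-\lambda_i)\lambda_i^{t-t_b}\Big)^2\le\Big(R+\frac{\rho m}\ell\Big)\sum_th_t^2 .$$
Combine the two parts using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $m\le R$. ∎

**Lemma 9.** $\ \mathbb E_\sigma\|\sigma G\|^2\le6BH+C\sqrt\sigma$.

*Proof.* We first pass to the unperturbed process. Let $\eta_j=(\Pi_{j,b(j)}-\Pi_{j-1,b(j)})u_{b(j)}$. This component of the noise has affected no earlier action. Under either law it is therefore conditionally standard Gaussian in a subspace of dimension at most $m$.

Since $\|\sigma G\|\le T\sum_{j<T}\|\eta_j\|$, the fourth moment of $\|\sigma G\|$ is at most $C$ under both laws. By (5), the episode laws are within $H\sigma\sqrt m$ in total variation. By Cauchy–Schwarz, changing the law changes the second moment by $O(\sqrt\sigma)$. Replacing the actions in the rewards by $\mu_\theta(s_t)$ changes it by a further $O(\sigma)$.

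After these replacements, integrating out the independent $u_b$ leaves $\mathbb E_0\|\sum_{t<T}\delta_tA_t\|^2$. Put
$$\bar e_t=e_t\mathbf 1\{t<T\},\qquad\xi_t=\mathbf 1\{t<T\}\delta_t-\bar e_{t+1}+\bar e_t .$$
Then $\sum_t\mathbb E_0\bar e_t^2\le H\Xi$. By the Bellman equation, $\xi_t$ has mean zero given $s_0,\dots,s_t$ and the survival indicators up to time $t$. It is thus the conditionally centered version of $\mathbf 1\{t<T\}\delta_t-\bar e_{t+1}$, which gives $\sum_t\mathbb E_0\xi_t^2\le2H(1+\Xi)$.

Summation by parts gives
$$\sum_{t<T}\delta_tA_t=\sum_t\xi_tA_t-\sum_t\bar e_t(A_t-A_{t-1}).$$
The first sum is a martingale, so by Lemma 8 its second moment is at most $2BH(1+\Xi)$. By the same lemma, the second sum has second moment at most $2BH\Xi$. The total second moment is at most $4BH(1+2\Xi)\le6BH$. ∎

### B.3 Conclusion

The last $n/2$ episodes are conditionally independent. Lemmas 7 and 9, together with (6), give
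$$\mathbb E\|\hat g-g\|^2\le\frac{2\Xi}\rho+C(\Xi\sigma+\sigma^2)+\frac{12BH+C\sqrt\sigma}{nH^2\sigma^2}.$$
Substitute $1/(nH\sigma^2)=\tau/m$ and $\rho=\sqrt{\chi\ell}$. The leading terms equal
$$24\,\tau\min\{\ell,D\}+14\,\tau\sqrt{\chi/\ell}.$$
Since $\tau\le\Xi$ and $\sigma\le1$, the other terms are at most $C(\sigma^2+\Xi\sqrt\sigma)$. ∎
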